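\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Hidden diffusions with unknown noise and innovations]{Root-$n$ inference for hidden discrete-time diffusions when the noise and innovation laws are both unknown}
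\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
El Kolei and Pelgrin obtained an asymptotically normal estimator of the drift and volatility parameters of a discrete-time diffusion observed with additive noise. They require a known noise density, a stationary density known up to the parameter, and a mixing hidden chain. We reach the same conclusion when the noise law, the innovation law and the stationary law are all unknown. The innovations may be martingale differences, and ergodicity can replace mixing. Besides smoothness and completeness, we need one symmetry. Either the phase of the characteristic function of the noise is known, as it is for symmetric noise, or the drift is odd or even and the volatility is even. The estimator uses no bandwidth, and its asymptotic covariance is a sum of three terms. The symmetry cannot simply be dropped: without it the parameter can still be estimated consistently, but we construct a model in which no estimator has a rate better than a power of $1/\log n$.
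\end{abstract}

\maketitle

\section{Introduction}

We observe $Y_0,\dots,Y_{n+1}$ from the hidden model
\begin{equation}\label{model}
\left\{\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b_{\theta_0}(X_i)+\sigma_{\theta_0}(X_i)\eta_{i+1},
\end{array}\right.
\end{equation}
and wish to estimate $\theta_0\in\Theta\subset\R^p$. The process $(X_i)$ is stationary, and the errors $\varepsilon_i$ are i.i.d.\ and independent of it. Three distributions are involved: that of the noise, that of the innovations $\eta_i$, and the stationary law of $X_i$.

The main result of El Kolei and Pelgrin \cite[Theorem 2]{EP} is the $\sqrt n$-consistency and asymptotic normality of a minimum contrast estimator. Their contrast is built from the noise density $f_\varepsilon$ and from $l_\theta=(b_\theta^2+\sigma_\theta^2)f_\theta$, where $f_\theta$ is the stationary density. All three distributions must therefore be specified.

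We show that none of them has to be specified. Our estimator first fits $\theta$, the noise law and the hidden law jointly to empirical Fourier moments, and then makes one explicit correction. The two fitted laws are only shown to be consistent, with no rate. This is enough because of an exact identity, which bounds the distance between the parameters of two models by the distance between their observable moments, even if the two models have different noise laws. There are three results.
\begin{enumerate}
\item The fit is consistent with a completely unknown noise law (Theorem \ref{th:cons}).
\item The corrected estimator is $\sqrt n$-consistent and asymptotically normal if the noise is symmetric, or more generally has a known phase. It is so with a completely unknown noise law if the drift is odd or even and the volatility is even (Theorem \ref{th:clt}).
\item If neither symmetry is assumed, polynomial rates can be impossible (Theorem \ref{th:sharp}).
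\end{enumerate}
In exchange we assume a completeness condition, and our smoothness conditions bear on more functions than $l_\theta$. So our hypotheses and those of \cite{EP} are not nested; see Section \ref{sec:ass}.

The method of \cite{EP} comes from \cite{ElKolei,CLR} and was developed further, still for known noise, in \cite{CEN}. Likelihood theory such as \cite{DMR} concerns fully parametric models. The closest semiparametric result is that of Dedecker, Samson and Taupin \cite{DST}, who improve on \cite{CT}. They obtain asymptotic normality with an unknown innovation law, for known noise, constant volatility and a weakly dependent chain. For unknown noise, Gassiat and Rousseau \cite{GR} obtain the parametric rate when the hidden state space is finite. On a general state space, Gassiat, Le Corff and Leh\'ericy prove identifiability and consistency \cite{GLL1} and logarithmic nonparametric rates \cite{GLL2}.

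The use of an instrument and a completeness condition to handle unknown measurement error comes from Hu and Schennach \cite{HS} and, for lagged observations, Wilhelm \cite{Wilhelm}. The sieve likelihood theory of \cite{HS} gives asymptotic normality under high-level conditions that include nonsingular information. Here the parametric rate is derived from conditions on the model, and Theorem \ref{th:sharp} shows that it does not follow from identifiability and smoothness alone. The root-$n$ estimators of Schennach \cite{S04,S07} need a repeated measurement, or an instrument with an additive independent first-stage error; model \eqref{model} provides neither in general. Symmetry of an unknown error law was exploited in density deconvolution by Delaigle and Hall \cite{DH} and in linear regression in \cite{NBP}. Our correction is a one-step estimator with an orthogonal estimating function, a classical device \cite{BKRW}. Bounding its remainder by the product of a weak-norm error and a strong-norm error is in the spirit of \cite{Bennett}.

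\medskip
\noindent\textbf{Applications.} The results cover the discretized hyperbolic diffusion observed with skewed noise of unknown law. They also cover smooth transition models observed with unknown symmetric noise, or with log-chi-squared noise contaminated by an unknown symmetric error.

\medskip
\noindent\textbf{Organization of this paper.} Section \ref{sec:setting} fixes the setting. The estimator and the three theorems are in Section \ref{sec:est}, and Section \ref{sec:app} treats examples. Appendix \ref{sec:appendix} contains the complete proofs.

\section{General setting and assumptions}\label{sec:setting}

\subsection{Notations}

We write $g^*(t)=\int e^{\ii tx}g(x)\,dx$, also for tempered distributions, and $\star$ for convolution. Let $\cB$ be the space of complex functions $g$ with $g^*\in C_c^\infty(\R)$. The symbol $|\cdot|$ denotes the $\ell^2$ norm of a finite or countable array. For array-valued functions on $\R$, with $\ell(t)=e+|t|$, put
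\[
\|D\|_-^2=\int\frac{|D|^2}{\ell\log^2\ell},\qquad
\|H\|_+^2=\int|H|^2\,\ell\log^2\ell,\qquad
\|H\|_{++}^2=\int|H|^2\,\ell\log^3\ell .
\]
Bounded functions have finite norm $\|\cdot\|_-$, and
\begin{equation}\label{norms}
\int|D||H|\le\|D\|_-\|H\|_+,\qquad \int|H|\le C\|H\|_+,\qquad
\|H\mathbf 1_{|t|>T}\|_+\le\frac{\|H\|_{++}}{\sqrt{\log(e+T)}} .
\end{equation}
In particular, a sequence that is bounded for $\|\cdot\|_{++}$ and converges in $L^2_{\rm loc}$ converges for $\|\cdot\|_+$.

Let $\cX_i=\sigma(X_k:k\le i)$ and $\cF_i=\sigma(X_k,\varepsilon_k:k\le i)$. The noise variance is written $s^2_{\theta_0}$. It may be a known constant, as in \cite{EP}, or a coordinate of the parameter. Set
\[
m_{0,\theta}=1,\qquad m_{1,\theta}=b_\theta,\qquad m_{2,\theta}=b_\theta^2+\sigma_\theta^2+s_\theta^2,\qquad m_\theta=(m_{1,\theta},m_{2,\theta}),
\]
and $M(x)=1+\sup_{\theta\in\Theta}(|m_\theta(x)|+|\nabla_\theta m_\theta(x)|)$.

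The instruments are $z_1=1$ and $z_j(y)=2^{1-j}\mathbf 1_{y\le y_j}$ for $j\ge2$, where $(y_j)$ enumerates the rationals. We denote by $\pi_j$ the density of the measure $A\mapsto\E[z_j(Y_0)\mathbf 1_A(X_1)]$. Thus $\pi_1$ is the stationary density.

Prior knowledge of the noise is described by a set $\cN$ of nowhere vanishing characteristic functions of centered laws with finite variance. It may be the set $\cN_{\rm all}$ of all such functions.

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{A0}] $\Theta$ is compact and $\theta_0$ is an interior point. The functions $m_\theta(x)$ and $\nabla_\theta m_\theta(x)$ are continuous in $(\theta,x)$, and $M$ grows at most polynomially.

\item[\textbf{A1}] The $\varepsilon_i$ are i.i.d., independent of $(X_i)$, with characteristic function $\phi_0\in\cN$, variance $s_{\theta_0}^2$ and a finite fourth moment.

\item[\textbf{A2}] $(X_i)_{i\in\Z}$ is strictly stationary and ergodic, $\E[X_0^4+M(X_0)]<\infty$, and
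\[
\E[X_{i+1}\mid\cX_i]=b_{\theta_0}(X_i),\qquad \Var(X_{i+1}\mid\cX_i)=\sigma^2_{\theta_0}(X_i).
\]

\item[\textbf{A3}] (Smoothness of the drift.) We are given a positive, even, continuous function $\Gamma$ such that $\sup_\theta|(b_\theta g)^*|\le C_g\Gamma$ for each $g\in\cB$. It satisfies $\|\Gamma/\phi_0\|_{++}<\infty$.

\item[\textbf{A4}] (Smoothness of the hidden law.) At least one of the following holds.
\begin{itemize}
\item[(i)] $X_i$ has a conditional density $q_i$ given $\cX_{i-1}$, and $\E\|(m_{r,\theta_0}q_1)^*/\phi_0\|_{++}<\infty$ for $r=0,1,2$.
\item[(ii)] $X_1$ has a density and $\|((m_{r,\theta_0}\pi_j)^*/\phi_0)_{r,j}\|_{++}<\infty$. For some $\delta>0$, $\E|Y_0|^{4+2\delta}<\infty$ and the strong mixing coefficients of $(X_i)$ satisfy $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.
\end{itemize}

\item[\textbf{A5}] (Parametrization.) $m_\theta\equiv m_{\theta_0}$ only if $\theta=\theta_0$, and $a\cdot\nabla_\theta m_{\theta_0}\equiv0$ only if $a=0$.

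\item[\textbf{A6}] (Completeness.) If $h$ is continuous, $|h|\le CM$ and $\E[h(X_1)\mid X_0]=0$ a.s., then $h\equiv0$. Moreover $b_{\theta_0}$ is neither periodic nor constant.
\end{itemize}
For the parametric rate we also need \emph{one} of the following.
\begin{itemize}
\item[\textbf{S1}] (Known phase.) $\phi_1\overline{\phi_2}$ is real for all $\phi_1,\phi_2\in\cN$.
\item[\textbf{S2}] (Parity.) All the $\sigma_\theta^2$ are even, and the $b_\theta$ are all odd or all even.
\end{itemize}

Condition \textbf{S1} puts no restriction on the coefficients. It holds if $\cN$ is a single point, which is the setting of \cite{EP}. It also holds if $\cN$ consists of all the symmetric laws in $\cN_{\rm all}$, or of their convolutions with one known law. Condition \textbf{S2} allows $\cN=\cN_{\rm all}$.

Assumption \textbf{A2} does not require $(X_i)$ to be Markov, and \textbf{A1} does not require a noise density. The deconvolution integral of \cite{EP} is defined when $l_\theta^*/\phi_0$ is integrable, and \textbf{A3}--\textbf{A4} are conditions of the same kind: a bounded function of exact order $|t|^{-a}$ at infinity has finite norm $\|\cdot\|_{++}$ if and only if it is integrable. The function $\Gamma$ is read off the known family $(b_\theta)$. Version (i) of \textbf{A4} involves no mixing. Assumption \textbf{A6} forces the stationary law to have full support; it is checked for two classes of models in Section \ref{sec:app}.

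Volatility and noise variance enter only through $\sigma_\theta^2+s_\theta^2$. If both are unknown constants, then \textbf{A5} requires us to take their sum as the parameter.

\section{Semiparametric deconvolution estimator}\label{sec:est}

\subsection{The contrast function}

Under \textbf{A1}--\textbf{A2} we have $\E[Y_{i+1}^r\mid\cF_i]=m_{r,\theta_0}(X_i)$ for $r=0,1,2$. Define the arrays
\[
d_i(t)=\big(z_j(Y_{i-1})\,e^{\ii tY_i}\,Y_{i+1}^r\big)_{0\le r\le2,\ j\ge1},\qquad \widehat D_n=\frac1n\sum_{i=1}^nd_i .
\]
The entries of $\E\,d_i$ are $\phi_0\,(m_{r,\theta_0}\pi_j)^*$. We fit an expression of this form to $\widehat D_n$.

\begin{definition}[Candidates and contrast]
Consider triples $c=(\theta,\phi,f)$, where $\theta\in\Theta$, $\phi\in\cN$, $f=(f_j)_{j\ge1}$, $f_1$ is a probability density with $\int Mf_1<\infty$, and $0\le f_j\le2^{1-j}f_1$. Put
\begin{gather*}
F(c)=\big((m_{r,\theta}f_j)^*\big)_{r,j},\qquad D(c)=\phi F(c),\\
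J(c)=\|F(c)/\phi\|_{++}+\|\Gamma/\phi\|_{++}+\int Mf_1+|\phi''(0)| .
\end{gather*}
We call $c$ a \emph{candidate} if $J(c)<\infty$. The contrast is
\[
C_n(c)=\|\widehat D_n-D(c)\|_-+n^{-1/2}J(c).
\]
\end{definition}

Since $|\phi|\le1$, a candidate has $F(c)\in L^1\cap L^2$. So the functions $m_{r,\theta}f_j$ are square integrable, and we use their bounded continuous versions. The true triple is $c_0=(\theta_0,\phi_0,\pi)$.

\begin{definition}[Minimum contrast estimator]
Let $\tilde c_n=(\tilde\theta_n,\tilde\phi_n,\tilde f_n)$ be a measurably chosen candidate with $C_n(\tilde c_n)\le\inf_cC_n(c)+1/n$.
\end{definition}

The following notation treats the two symmetries together. Here $u\in\mathbb C$ and $g$ is a function.
\begin{itemize}
\item Under \textbf{S1}: $\K=\R$, $u^\sharp=\bar u$, $g^\circ=g$, $[u]=\re u$, and $e_1=e_2=1$.
\item Under \textbf{S2}: $\K=\mathbb C$, $u^\sharp=u$, $g^\circ(x)=g(-x)$, $[u]=u$, and $e_r=\pm1$ is the parity of $m_{r,\theta}$.
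\end{itemize}
In both cases $m_{r,\theta}^\circ=e_rm_{r,\theta}$. For two arrays $D,D'$, for $r=1,2$ and for $j,k\ge1$, let
\begin{equation}\label{omega}
\omega(D,D')_{rjk}=\frac1{2\pi}\Big[D_{rj}(D'_{0k})^\sharp+e_rD_{rk}(D'_{0j})^\sharp-e_rD_{0j}(D'_{rk})^\sharp-D_{0k}(D'_{rj})^\sharp\Big].
\end{equation}
For a candidate $c$, let $H(c)=F(c)/\phi^\sharp$, and define a linear map $G(c):\R^p\to\ell^2$ by
\[
(G(c)a)_{rjk}=2\int(a\cdot\nabla_\theta m_{r,\theta})\,f_jf_k^\circ .
\]

\begin{definition}[Corrected estimator]
With $\tilde G=G(\tilde c_n)$ and $\tilde H=H(\tilde c_n)$, set
\begin{equation}\label{onestep}
\widehat\theta_n=\tilde\theta_n+(\tilde G^\top\tilde G)^{-1}\tilde G^\top\int\omega\big(\widehat D_n(t),\tilde H(t)\big)\,dt ,
\end{equation}
and $\widehat\theta_n=\tilde\theta_n$ if $\tilde G^\top\tilde G$ is singular.
\end{definition}

The integral is real, because both arrays are conjugated when $t$ changes sign.

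\begin{remark}
The idea is easiest to see for symmetric noise. Take two models, with $A=\phi\,(b_\theta f_1)^*$ and $B=\phi f_1^*$ in the first and primed quantities in the second. Parseval's formula gives
\[
2\pi\int(b_\theta-b_{\theta'})f_1f_1'=\int\frac{\re(A\overline{B'}-B\overline{A'})}{\phi\phi'} .
\]
The numerator is observable, and it vanishes at each frequency where $(A,B)=(A',B')$. So the left side is of the order of the observable discrepancy, however poorly that discrepancy controls $\phi-\phi'$.
\end{remark}

\subsection{Asymptotic properties}

\subsubsection{Consistency and normality}

Consistency needs no symmetry.

\begin{theorem}\label{th:cons}
Under \textbf{A0}--\textbf{A6}, for any $\cN$, we have $\tilde\theta_n\to\theta_0$ in probability. Moreover $\tilde\phi_n\to\phi_0$ locally uniformly and $\tilde f_{n,1}\to\pi_1$ uniformly, in probability.
\end{theorem}

\begin{proof}[Sketch of proof]
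The penalty provides limit points $(\theta_\infty,\phi_\infty)$. By completeness, the Fourier multiplier $\phi_0/\phi_\infty$ intertwines multiplication by $b_{\theta_\infty}$ with multiplication by $b_{\theta_0}$. For a nonperiodic drift and centered noise, this multiplier must be $1$. The full proof is in Appendix \ref{app:cons}.
\end{proof}

Our main result follows. Write $G=G(c_0)$, $V=G^\top G$ and $\zeta_i=G^\top\int\omega(d_i,H(c_0))$.

\begin{theorem}\label{th:clt}
Assume \textbf{A0}--\textbf{A6}, and either \textbf{S1} or \textbf{S2}. Then $V$ is nonsingular and
\[
\sqrt n(\widehat\theta_n-\theta_0)=V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_\PP(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,\Sigma).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The fitted moments are within $O_\PP(n^{-1/2})$ of those of a candidate that has the true parameter and the true noise. The identity behind \eqref{omega} transfers this bound to $\tilde\theta_n$, and it can be linearized using only consistency of $\tilde\phi_n$. The correction cancels the linear term in $\tilde\theta_n-\theta_0$. The remaining sum is a martingale up to boundary terms. The full proof is in Appendix \ref{app:clt}.
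\end{proof}

\begin{corollary}\label{cor}
In Theorem \ref{th:clt},
\[
\Sigma=V^{-1}\Omega V^{-1},\qquad \Omega=\E\big[\zeta_1\zeta_1^\top+\zeta_1\zeta_2^\top+\zeta_2\zeta_1^\top\big].
\]
Replacing $c_0$ by $\tilde c_n$, and the expectation by an empirical mean, gives a consistent estimator $\widehat\Sigma_n$. Suppose also that the law of $X_1$ given $\cX_0$ is a.s.\ not carried by two points, which is automatic under \textbf{A4}(i). Then $\Sigma$ is positive definite, so $n(\widehat\theta_n-\theta_0)^\top\widehat\Sigma_n^{-1}(\widehat\theta_n-\theta_0)$ converges in law to $\chi^2_p$.
\end{corollary}

The proof is in Appendix \ref{app:cor}.

\subsubsection{The role of symmetry}

Fix the family $(m_\theta)$, the function $\Gamma$, the set $\cN$ and a model $\PP_0$ satisfying \textbf{A0}--\textbf{A6}. Consider models $\PP_n$ with parameters $\theta_n$ and noise $\phi_n\in\cN$. We call the sequence \emph{indistinguishable from} $\PP_0$ if two conditions hold:
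\begin{itemize}
\item the $\PP_n$ satisfy \textbf{A1}--\textbf{A3} and \textbf{A4}(i), with the moments and norms in these assumptions bounded uniformly in $n$;
\item the total variation distance between the laws of $(Y_0,\dots,Y_{n+1})$ under $\PP_n$ and $\PP_0$ tends to $0$.
\end{itemize}

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] Under \textbf{S1} or \textbf{S2}, every sequence indistinguishable from $\PP_0$ satisfies $\theta_n-\theta_0=O(n^{-1/2})$.
\item[(b)] Let $\cN=\cN_{\rm all}$. There exist a one-parameter family with known noise variance, a geometrically ergodic Markov model $\PP_0$ with symmetric noise satisfying \textbf{A0}--\textbf{A6}, and a sequence indistinguishable from $\PP_0$, such that for some $\kappa>0$ and all large $n$,
\[
|\theta_n-\theta_0|\ge2\kappa(\log n)^{-10}.
\]
Consequently every sequence of estimators $\check\theta_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{l\in\{0,n\}}\ \PP_l\big(|\check\theta_n-\theta_l|\ge\kappa(\log n)^{-10}\big)\ge\tfrac12 .
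\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Part (a) follows from the lemmas used for Theorem \ref{th:clt}. For (b) we put small oscillations at frequencies of order $32^k$ into the drift and the transition density. An asymmetric change of the noise at one such scale $T$ imitates a change of $\theta$ of order $T^{-20}$, up to an error exponentially small in $T^2$. The full proof is in Appendix \ref{app:sharp}.
\end{proof}

Theorem \ref{th:clt} applies to the model $\PP_0$ of part (b) once $\cN$ is restricted to symmetric laws. In this model, knowing that the noise is symmetric turns a rate that is at best logarithmic into the parametric rate.

\section{Application: nonlinear drift and volatility}\label{sec:app}

\subsection{Checking the assumptions}

\begin{proposition}\label{prop}
Assume \textbf{A0}--\textbf{A2}, $M(x)\le C(1+x^2)$ and $\inf\sigma_{\theta_0}>0$. Let the $\eta_i$ be identically distributed, with $\eta_{i+1}$ independent of $\cX_i$, and let $k\ge2$. Suppose that one of the following holds.
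\begin{itemize}
\item[(G)] $\eta_1$ is Gaussian and $b_{\theta_0}$ is a homeomorphism of $\R$.
\item[(H)] $\sigma_{\theta_0}$ is constant, $b_{\theta_0}$ maps $\R$ onto $\R$, and $\eta_1$ has a positive $C^k$ density $f_\eta$ such that $f_\eta^*$ has no zero and $\int(1+x^2)|f_\eta^{(l)}|<\infty$ for $l\le k$.
\end{itemize}
Then \textbf{A6} holds. Moreover \textbf{A3} and \textbf{A4}(i) hold in each of the following cases.
\begin{enumerate}
\item The $m_\theta$ are $C^k$ in $x$, with derivatives up to order $k$ bounded by $C(1+x^2)$, and $1/|\phi_0(t)|\le C(1+|t|)^{a}$ with $a<k-1$. Here $\Gamma(t)=(1+|t|)^{-k}$.
\item (G) holds, the $m_\theta$ are holomorphic and bounded by $C(1+|x|^2)$ on the strip $|\im x|\le\rho$, and $1/|\phi_0(t)|\le Ce^{a|t|}$ with $a<\rho$. Here $\Gamma(t)=e^{-\rho|t|}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:ex}. Conditions (G) and (H) describe the true model; the estimator does not use them.

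\subsection{Two examples}

In both examples the true innovations are Gaussian. Assumption \textbf{A2} follows from the Foster--Lyapunov criterion \cite[Theorem 15.0.1]{MT}, applied to $e^{\delta|x|}$ with $\delta$ small. Assumption \textbf{A5} holds because $\theta\mapsto(b_\theta,\sigma_\theta^2+s_\theta^2)$ is affine and injective.

\medskip
\noindent\textbf{The hyperbolic process.} Let
\[
b_\theta(x)=x-\frac{\theta_1x}{\sqrt{1+x^2}},\qquad\sigma_\theta^2=\theta_2,\qquad 0<\theta_1<1,\quad\theta_2>0,
\]
with known noise variance $s^2$. (If it is unknown, the parameter is $(\theta_1,\theta_2+s^2)$.) Condition \textbf{S2} holds, so we take $\cN=\cN_{\rm all}$. Case 2 of Proposition \ref{prop} applies with any $\rho<1$. Thus a single estimator is asymptotically normal for every centered noise with four moments and $1/|\phi_0(t)|\le Ce^{a|t|}$ for some $a<\rho$. This includes the centered gamma laws. It also includes the rescaled log-chi-squared noise simulated in \cite{EP}, for which $a=s/\sqrt2\approx0.22$.

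\medskip
\noindent\textbf{A smooth transition model.} With $L(x)=1/(1+e^{-x})$, let
\[
b_\theta(x)=\theta_1x+\theta_2L(x),\qquad\sigma_\theta^2(x)=\theta_3(1+L(x)),\qquad s_\theta^2=\theta_4,
\]
where all coordinates are positive and $\theta_1<1$. Case 2 applies with any $\rho<\pi$. Under \textbf{S1}, all four coordinates are estimated at rate $\sqrt n$. The noise may be an unknown symmetric law. Since the log-chi-squared characteristic function is of order $e^{-\pi|t|/2}$, it may also be the centered log-chi-squared noise of a stochastic volatility model plus an independent, unknown, symmetric, ordinary smooth error with four moments.

\medskip
The CIR example of \cite{EP} is outside our assumptions. The Fourier transform of a gamma density decays polynomially, so its ratio to the log-chi-squared characteristic function is not integrable.

\subsection{Summary and conclusions}

Under smoothness, completeness and one symmetry, the parameter of \eqref{model} has an asymptotically normal estimator and asymptotic confidence regions, with no parametric model for the noise, the innovations or the stationary law. Without the symmetry this fails in general.

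We do not claim that $\Sigma$ is the efficiency bound, and we have not studied the numerical minimization of $C_n$. The innovations in Theorem \ref{th:sharp}(b) are martingale differences. Whether the symmetry can be dropped when they are known to be i.i.d.\ is not settled here.

\section{Appendix}\label{sec:appendix}

\subsection{The contrast function: an exact identity}

By \eqref{omega}, the form $\omega$ is additive in each argument, and
\begin{equation}\label{rules}
\begin{gathered}
|\omega(D,D')|\le|D||D'|,\qquad\omega(D,D)=0,\\
\omega(uD,u'D')=u(u')^\sharp\,\omega(D,D')\quad\text{if }u(u')^\sharp\in\K .
\end{gathered}
\end{equation}
To see that $\omega(D,D)=0$, pair the first term of \eqref{omega} with the fourth, and the second with the third. Each pair is purely imaginary under \textbf{S1} and zero under \textbf{S2}.

\begin{lemma}\label{lem:identity}
Assume \textbf{S1} or \textbf{S2}. Let $c=(\theta,\phi,f)$ and $c'=(\theta',\phi',f')$ be candidates, and let $\Delta=D(c)-D(c')$. Then
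\begin{equation}\label{parseval}
\int\omega(F(c),F(c'))_{rjk}\,dt=2\int(m_{r,\theta}-m_{r,\theta'})\,f_j\,(f_k')^\circ\,dx .
\end{equation}
Furthermore, at every frequency, $\omega(D(c'),H(c'))=0$ and
\begin{align}
\omega(F(c),F(c'))&=\frac{\phi'}{\phi}\,\omega(\Delta,H(c')),\label{ratio}\\
|\omega(F(c),F(c'))|&\le|\Delta|\,\sqrt{|H(c)|\,|H(c')|}.\label{geom}
\end{align}
\end{lemma}

\begin{proof}
For real $g_1,g_2\in L^2$, Parseval's formula reads $\int g_1^*(g_2^*)^\sharp=2\pi\int g_1g_2^\circ$. Apply it to the four terms of \eqref{omega} and use $m_{r,\theta'}^\circ=e_rm_{r,\theta'}$. The left side of \eqref{parseval} becomes
\[
\int(m_{r,\theta}-m_{r,\theta'})\big(f_j(f_k')^\circ+e_rf_k(f_j')^\circ\big).
\]
This is the meaning of the right side of \eqref{parseval}: here and below, for two different families $f$ and $f'$, the product $f_j(f_k')^\circ$ in an entry indexed by $rjk$ stands for its symmetrization $\frac12\{f_j(f_k')^\circ+e_rf_k(f_j')^\circ\}$. When $f=f'$, symmetrization does not change the integral against a function $m$ with $m^\circ=e_rm$, so this agrees with the definition of $G(c)$.

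Put $W=\omega(D(c),D(c'))$. The numbers $\phi\phi^\sharp$, $\phi'(\phi')^\sharp$ and $\phi(\phi')^\sharp$ lie in $\K$, and $H(c)=D(c)/(\phi\phi^\sharp)$. So \eqref{rules} gives $\omega(D(c'),H(c'))=0$ and
\[
\omega(\Delta,H(c))=\frac W{\phi\phi^\sharp},\qquad
\omega(\Delta,H(c'))=\frac W{\phi'(\phi')^\sharp},\qquad
\omega(F(c),F(c'))=\frac W{\phi(\phi')^\sharp}.
\]
This proves \eqref{ratio}. The norm of the third expression is the geometric mean of the norms of the first two, which proves \eqref{geom}.
\end{proof}

\subsection{Proofs}

\subsubsection{Existence of the estimator and first bounds}

\begin{lemma}\label{lem:oracle}
Under \textbf{A0}--\textbf{A4}, $c_0$ is a candidate and $\tilde c_n$ exists. There are random candidates $\bar c_n=(\theta_0,\phi_0,\bar f_n)$ such that
\begin{equation}\label{oracle}
\E J(\bar c_n)\le C,\qquad\E\|\widehat D_n-D(\bar c_n)\|_-^2\le C/n .
\end{equation}
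Moreover $J(\tilde c_n)=O_\PP(1)$, $\|\widehat D_n-D(\tilde c_n)\|_-=O_\PP(n^{-1/2})$ and $\|\widehat D_n-D(c_0)\|_-=o_\PP(1)$.
\end{lemma}

\begin{proof}
We have $|d_i(t)|\le C(1+Y_{i+1}^2)$, so $\E\|d_i\|_-^2<\infty$. The process $(X_i,\varepsilon_i)$ is the product of an ergodic process and an i.i.d.\ one, hence ergodic. The mean ergodic theorem in Hilbert space gives $\|\widehat D_n-D(c_0)\|_-=o_\PP(1)$.

Under \textbf{A4}(i), put $\bar f_{n,j}=n^{-1}\sum_{i=1}^nz_j(Y_{i-1})q_i$. The triangle inequality gives $\E J(\bar c_n)\le C$. Since $\pi_j=\E[z_j(Y_0)q_1]$, Minkowski's inequality gives $J(c_0)<\infty$. Next, $D(\bar c_n)=n^{-1}\sum_i\E[d_i\mid\cF_{i-1}]$. The variables $d_i-\E[d_i\mid\cF_{i-1}]$ are orthogonal at lags of two or more, because $d_i$ is $\cF_{i+1}$-measurable. Hence $\E\|\widehat D_n-D(\bar c_n)\|_-^2\le3\E\|d_1\|_-^2/n$.

Under \textbf{A4}(ii), take $\bar c_n=c_0$. The mixing coefficients of $(Y_i)$ are at most those of $(X_i)$. Apply Davydov's inequality $|\operatorname{Cov}(A,B)|\le C\alpha^{\delta/(2+\delta)}\|A\|_{2+\delta}\|B\|_{2+\delta}$ (see \cite{Doukhan}). It bounds the variance of $\widehat D_n(t)_{rj}$ by $C4^{-j}/n$ uniformly in $t$, and \eqref{oracle} follows.

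The pairs $(D(c),J(c))$ lie in a separable metric space. Fix a sequence of candidates whose pairs are dense among them, and let $\tilde c_n$ be its first term with contrast at most $\inf C_n+1/n$. This choice is measurable. Finally, $C_n(\tilde c_n)\le C_n(\bar c_n)+1/n=O_\PP(n^{-1/2})$ gives the two remaining bounds.
\end{proof}

\subsubsection{Proof of the consistency}\label{app:cons}

We use completeness in the following form:
\begin{equation}\label{complete}
h\text{ continuous},\quad|h|\le CM,\quad\int h\pi_j=0\text{ for all }j\qquad\Longrightarrow\qquad h\equiv0 .
\end{equation}
Indeed, the hypothesis gives $\E[h(X_1)\mid Y_0]=0$. Hence $\phi_0(t)\E[h(X_1)e^{\ii tX_0}]=0$ for all $t$, so $\E[h(X_1)\mid X_0]=0$ and \textbf{A6} applies. Taking bump functions for $h$ shows that $\{\pi_1>0\}$ is dense.

Call a deterministic sequence of candidates $c_n=(\theta_n,\phi_n,f_n)$ \emph{approximating} if $\sup_nJ(c_n)<\infty$ and $\|D(c_n)-D(c_0)\|_-\to0$.

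\begin{lemma}\label{lem:ident}
Under \textbf{A0}--\textbf{A6}, along an approximating sequence, $\theta_n\to\theta_0$, $\phi_n\to\phi_0$ locally uniformly, and $\sup_x|f_n(x)-\pi(x)|\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: limit points.} The laws with characteristic functions $\phi_n$ are centered with bounded variances. So any subsequence has a further subsequence along which $\theta_n\to\theta_\infty$ and $\phi_n\to\phi_\infty$ locally uniformly, where $\phi_\infty$ belongs to a centered law with finite variance. It suffices to prove the lemma along such a subsequence.

By Fatou's lemma, $\|\Gamma/\phi_\infty\|_{++}<\infty$. Since $\phi_\infty$ is Lipschitz, a zero would make this integral diverge. Thus $v=\phi_0/\phi_\infty$ is $C^1$ and has no zero, with $v(0)=1$ and $v'(0)=0$. Write $b_0=b_{\theta_0}$ and $b_\infty=b_{\theta_\infty}$.

\emph{Step 2: an intertwining relation.} Let $g\in\cB$. By Parseval's formula,
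\[
\int\frac{D(c_n)_{1j}(t)\,g^*(-t)-D(c_n)_{0j}(t)\,(b_{\theta_n}g)^*(-t)}{\phi_n(t)}\,dt=0 .
\]
The functions $g^*(-\cdot)/\phi_n$ and $(b_{\theta_n}g)^*(-\cdot)/\phi_n$ converge locally uniformly. They are bounded by $C\Gamma/|\phi_n|$, so they are bounded for $\|\cdot\|_{++}$ and converge for $\|\cdot\|_+$. By \eqref{norms} we may pass to the limit. With
\[
(Sg)(x)=\frac1{2\pi}\int e^{\ii tx}v(t)g^*(-t)\,dt,
\]
the result is $\int\{b_0\,Sg-S(b_\infty g)\}\pi_j=0$ for all $j$. Both $Sg$ and $S(b_\infty g)$ are bounded and continuous, because $\Gamma v$ is integrable. By \eqref{complete}, $b_0\,Sg=S(b_\infty g)$.

Integrating this against $\chi\in\cB$ shows that $u=v$ satisfies
\begin{equation}\label{intertwine}
\int u(t)\big\{g^*(-t)(b_0\chi)^*(t)-(b_\infty g)^*(-t)\chi^*(t)\big\}\,dt=0\qquad(g,\chi\in\cB).
\end{equation}
The function in braces is continuous with compact support. Replacing $(g,\chi)$ by $(e^{\ii s\cdot}g,e^{-\ii s\cdot}\chi)$ translates it by $s$. So \eqref{intertwine} holds for every translate of $v$, and hence for $u=v\star\kappa$ with any $\kappa\in C_c^\infty$.

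For such a smooth $u$, take $\chi=\chi_0(\delta\,\cdot)$ with $\chi_0(0)=1$, and let $\delta\to0$. Then $b_0\chi\to b_0$ as tempered distributions, and $\chi^*/2\pi$ is an approximate identity. We get the equality of distributions
\begin{equation}\label{eigen}
u\,b_0^*=u(0)\,b_\infty^* .
\end{equation}

\emph{Step 3: $v\equiv1$.} Apply \eqref{eigen} to $u$ and to $u(\cdot+s)$. The function $u_s=u(0)u(\cdot+s)-u(s)u$ then satisfies $u_sb_0^*=0$, so it vanishes on the support of $b_0^*$. Letting $\kappa$ tend to the Dirac mass, we see that this support is contained in
\[
\Lambda=\{\xi:\ v(\xi+s)=v(\xi)v(s)\text{ for all }s\},
\]
which is a closed subgroup of $\R$. If $\Lambda=\R$, then $v$ is an exponential, and $v'(0)=0$ gives $v\equiv1$.

Otherwise $\Lambda\subset a\Z$ for some $a>0$, and $b_0^*$ is a locally finite sum of Dirac masses and their derivatives at points of $a\Z$. If no derivative occurred, $b_0$ would have period $2\pi/a$. So a derivative occurs at some $\xi\in\Lambda$, and $u_sb_0^*=0$ forces $u_s'(\xi)=0$. In the limit this gives $v'(\xi+s)=v(s)v'(\xi)$ for all $s$. But $\xi\in\Lambda$ implies $v'(\xi)=v(\xi)v'(0)=0$. Again $v\equiv1$.

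\emph{Step 4: conclusion.} Now $\phi_\infty=\phi_0$, so $F(c_n)=D(c_n)/\phi_n\to F(c_0)$ in $L^2_{\rm loc}$. This sequence is bounded for $\|\cdot\|_{++}$, so it converges in $L^1$. By Fourier inversion, $f_n\to\pi$ uniformly and $m_{\theta_\infty}\pi_1=m_{\theta_0}\pi_1$. Since $\{\pi_1>0\}$ is dense, \textbf{A5} gives $\theta_\infty=\theta_0$.
\end{proof}

Lemma \ref{lem:ident} holds for every approximating sequence. Therefore, for each $R$, its conclusions hold uniformly over $\{c:J(c)\le R\}$ as $\|D(c)-D(c_0)\|_-\to0$. They thus hold in probability for random candidates with $J(c_n)=O_\PP(1)$ and $\|D(c_n)-D(c_0)\|_-=o_\PP(1)$. By Lemma \ref{lem:oracle}, this proves Theorem \ref{th:cons}. \qed

\subsubsection{Proof of the asymptotic normality}\label{app:clt}

\begin{lemma}\label{lem:expansion}
Under the assumptions of Theorem \ref{th:clt}, $G$ is injective. Let $c_n,c_n'$ be approximating sequences and $\Delta_n=D(c_n)-D(c_n')$. Then $G(c_n')\to G$, $\|H(c_n')-H(c_0)\|_+\to0$, and
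\begin{equation}\label{expansion}
|\theta_n-\theta_n'|=O(\|\Delta_n\|_-),\qquad
\int\omega(\Delta_n,H(c_n'))=G(\theta_n-\theta_n')+o(\|\Delta_n\|_-).
\end{equation}
\end{lemma}

\begin{proof}
If $Ga=0$, apply \eqref{complete} to $h=(a\cdot\nabla_\theta m_{r,\theta_0})\pi_1^\circ$. Since $\{\pi_1^\circ>0\}$ is dense, we get $a\cdot\nabla_\theta m_{\theta_0}\equiv0$, so $a=0$.

By Lemma \ref{lem:ident}, $H(c_n')=D(c_n')/(\phi_n'(\phi_n')^\sharp)$ converges to $H(c_0)$ in $L^2_{\rm loc}$. It is bounded for $\|\cdot\|_{++}$, so it converges for $\|\cdot\|_+$.

For large $n$ the segment from $\theta_n'$ to $\theta_n$ lies in $\Theta$. Let $\dot m_{r,n}$ be the average of $\nabla_\theta m_{r,\theta}$ over it. By \eqref{parseval},
\begin{equation}\label{meanvalue}
\begin{gathered}
\int\omega(F(c_n),F(c_n'))=G_n(\theta_n-\theta_n'),\\
(G_na)_{rjk}=\int(a\cdot\dot m_{r,n})\big(f_{n,j}(f'_{n,k})^\circ+e_rf_{n,k}(f'_{n,j})^\circ\big).
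\end{gathered}
\end{equation}
Since $|f_n|\le2f_{n,1}$, $|\pi|\le 2\pi_1$ and $M^\circ=M$,
\[
\int M\,|f_n\otimes(f_n')^\circ-\pi\otimes\pi^\circ|\le2\sup|f_n'-\pi|\int Mf_{n,1}+2\sup|f_n-\pi|\int M\pi_1\longrightarrow0 .
\]
Also $\dot m_{r,n}\to\nabla_\theta m_{r,\theta_0}$ pointwise, with $|\dot m_{r,n}|\le M$. Dominated convergence gives $G_n\to G$. The same argument gives $G(c_n')\to G$.

By \eqref{geom} and \eqref{norms}, the integral in the first line of \eqref{meanvalue} is $O(\|\Delta_n\|_-)$. As $G$ is injective on $\R^p$, the first part of \eqref{expansion} follows.

For the second part, use \eqref{ratio} on $|t|\le T$, and \eqref{geom} and \eqref{norms} on $|t|>T$:
\[
\int\big|\omega(F(c_n),F(c_n'))-\omega(\Delta_n,H(c_n'))\big|
\le C\|\Delta_n\|_-\Big(\sup_{|t|\le T}\Big|\frac{\phi_n'}{\phi_n}-1\Big|+\frac1{\sqrt{\log(e+T)}}\Big).
\]
Letting $n\to\infty$ and then $T\to\infty$ shows that the left side is $o(\|\Delta_n\|_-)$. Combine this with \eqref{meanvalue}, with $G_n\to G$, and with the first part.
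\end{proof}

As with Lemma \ref{lem:ident}, these conclusions are uniform on $\{J\le R\}$. They therefore hold in probability for the random pair $(c_n,c_n')=(\bar c_n,\tilde c_n)$, for which $\|\Delta_n\|_-=O_\PP(n^{-1/2})$. Since $\omega(D(\tilde c_n),\tilde H)=0$,
\begin{align*}
\int\omega(\widehat D_n,\tilde H)
&=\int\omega(\widehat D_n-D(\bar c_n),\tilde H)+\int\omega(\Delta_n,\tilde H)\\
&=\int\omega(\widehat D_n-D(\bar c_n),H(c_0))+G(\theta_0-\tilde\theta_n)+o_\PP(n^{-1/2}).
\end{align*}
The first two terms on the last line are $O_\PP(n^{-1/2})$. The candidates $\bar c_n$ and $c_0$ have the same noise and the same parameter. So \eqref{rules} and \eqref{parseval} give
\[
\int\omega(D(\bar c_n),H(c_0))=\int\omega(F(\bar c_n),F(c_0))=0 .
\]
Inserting this in \eqref{onestep} and using $\tilde G\to G$, we obtain
\[
\widehat\theta_n-\theta_0=V^{-1}G^\top\int\omega(\widehat D_n,H(c_0))+o_\PP(n^{-1/2})=V^{-1}\frac1n\sum_{i=1}^n\zeta_i+o_\PP(n^{-1/2}).
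\]

It remains to prove a central limit theorem for $(\zeta_i)$. Define
\[
K_{rk}(y)=\frac1{2\pi}\int e^{\ii ty}\,\frac{(F(c_0)_{rk}(t))^\sharp}{\phi_0(t)}\,dt .
\]
This function is real and bounded, and Fubini's theorem gives $\E K_{rk}(x+\varepsilon_1)=(m_{r,\theta_0}\pi_k)^\circ(x)$. By \eqref{omega},
\begin{equation}\label{psi}
\begin{gathered}
\int\omega(d_i,H(c_0))_{rjk}=z_j(Y_{i-1})\,\psi_{i,rk}+e_r\,z_k(Y_{i-1})\,\psi_{i,rj},\\
\psi_{i,rk}=Y_{i+1}^rK_{0k}(Y_i)-e_rK_{rk}(Y_i).
\end{gathered}
\end{equation}
Given $\cF_{i-1}$ and $X_i$, the conditional mean of $\psi_{i,rk}$ is $\{m_{r,\theta_0}\pi_k^\circ-e_r(m_{r,\theta_0}\pi_k)^\circ\}(X_i)=0$. Thus $\zeta_i$ is square integrable and $\cF_{i+1}$-measurable, and $\E[\zeta_i\mid\cF_{i-1}]=0$.

Following Gordin \cite{Gordin}, consider $\zeta_i-\E[\zeta_i\mid\cF_i]+\E[\zeta_{i+1}\mid\cF_{i+1}]$. These are stationary, ergodic, square integrable martingale differences, so they obey the central limit theorem \cite{Bill}. Their partial sums differ from those of $(\zeta_i)$ by a term bounded in $L^2$. Hence $n^{-1/2}\sum_{i\le n}\zeta_i$ is asymptotically normal, with covariance $\lim n^{-1}\Var(\sum_{i\le n}\zeta_i)$. This proves Theorem \ref{th:clt}. \qed

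\subsubsection{Proof of Corollary \ref{cor}}\label{app:cor}

The $\zeta_i$ are uncorrelated at lags of two or more, so the limit above is $\Omega$. Let $\widehat\zeta_i=\tilde G^\top\int\omega(d_i,\tilde H)$. By Lemma \ref{lem:expansion}, $|\widehat\zeta_i-\zeta_i|\le o_\PP(1)(1+Y_{i+1}^2)$ uniformly in $i$. The ergodic theorem then gives the consistency of $\widehat\Sigma_n$.

For positivity, fix $a\ne0$ and condition on the whole path $X$. With $\bar z_j(x)=\E z_j(x+\varepsilon_1)$, formula \eqref{psi} gives
\begin{gather*}
\E[a^\top\zeta_i\mid X]=\sum_{r=1}^2W_{i,r}\big(X_{i+1}^r-\E[X_{i+1}^r\mid\cX_i]\big),\\
W_{i,r}=\sum_{j,k}(Ga)_{rjk}\big\{\bar z_j(X_{i-1})\pi_k^\circ(X_i)+e_r\bar z_k(X_{i-1})\pi_j^\circ(X_i)\big\}.
\end{gather*}
These conditional means are martingale differences. Conditioning reduces the variance of the partial sums, so $a^\top\Omega a\ge\E\big[\E[a^\top\zeta_1\mid X]^2\big]$. Suppose the right side is zero. A nonconstant polynomial of degree at most two has at most two roots, so $W_{1,1}=W_{1,2}=0$ a.s. This contradicts
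\[
\sum_r\E\big[W_{1,r}\;a\cdot\nabla_\theta m_{r,\theta_0}(X_1)\big]=|Ga|^2>0 .
\]
Hence $\Omega$ and $\Sigma$ are positive definite. \qed

\subsubsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\emph{Part (a).} The constants in \eqref{oracle} are uniform over the $\PP_n$, and under $\PP_n$ the candidate $\bar c_n$ has parameter $\theta_n$. The convergence $\|\widehat D_n-D(c_0)\|_-\to0$ holds in $\PP_0$-probability, hence in $\PP_n$-probability. So Lemma \ref{lem:expansion} gives $\tilde\theta_n-\theta_n=O_{\PP_n}(n^{-1/2})$. Also $\sqrt n(\tilde\theta_n-\theta_0)$ is tight under $\PP_0$, hence under $\PP_n$. Subtracting proves (a).

\medskip
\noindent\emph{Part (b).} We proceed in six steps.

\emph{Step 1: an identity between trigonometric polynomials.} For small $\tau>0$ put
\[
a=\tau e^{\ii\pi/4},\qquad v=1+\ii\tau,\qquad\lambda=\frac{4\tau^3}{1-2\tau^2},\qquad w=-2\bar a+\frac{\ii\lambda va}\tau,
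\]
\[
P(x)=1+2\re(ae^{\ii x}),\qquad\tilde P(x)=1+2\re(vae^{\ii x}),\qquad Q(x)=2\re(we^{\ii x}+e^{2\ii x}).
\]
The coefficients of $e^{\ii jx}$ in the two real polynomials below are
\[
\begin{array}{c|cccc}
 & j=0 & j=1 & j=2 & j=3\\ \hline
QP & 2\re(w\bar a) & w+\bar a & 1+wa & a\\
(Q-\lambda)\tilde P & 2\re(w\bar v\bar a)-\lambda & w+\bar v\bar a-\lambda va & 1+wva & va
\end{array}
\]
We have $\im(w\bar a)=2\tau^2+\lambda\tau$, so $2\re(w\bar a(\bar v-1))=2\tau\im(w\bar a)=\lambda$. The constant terms therefore agree. By the choice of $w$, we also have $w+\bar v\bar a-\lambda va=v(w+\bar a)$. Define
\[
\alpha_0=1,\qquad\alpha_1=\alpha_3=\frac1v,\qquad\alpha_2=\frac{1+wa}{1+wva},\qquad\alpha_{-j}=\bar\alpha_j .
\]
Then $\alpha_j=1+O(\tau)$, and multiplication of the $j$th coefficient by $\alpha_j$ maps
\begin{equation}\label{circle}
\tilde P\longmapsto P,\qquad(Q-\lambda)\tilde P\longmapsto QP .
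\end{equation}

\emph{Step 2: the family and the true model.} For $k\ge1$ let $T_k=32^k$ and $\tau_k=T_k^{-5}$. Let $\lambda_k$ and $\alpha_{k,j}$ be the numbers of Step 1 for $\tau=\tau_k$, and let $P_k,\tilde P_k,Q_k$ be the corresponding polynomials evaluated at $T_kx$. Put
\[
\Pi=\prod_{l\ge1}P_l,\qquad\Pi_k=\tilde P_k\prod_{l\ne k}P_l,\qquad\beta=\sum_{l\ge1}\tau_lQ_l .
\]
These functions are $2\pi$-periodic, with $\frac12\le\Pi,\Pi_k\le2$ and $|\beta|\le\frac18$. The norm $\sum_\xi(1+|\xi|)^4|g_\xi|$ on Fourier series is submultiplicative, and $\sum_l\tau_lT_l^4<\infty$. So all these functions are bounded in that norm, and hence in $C^4$, uniformly in $k$.

Let $\varphi$ be the standard normal density, $N=\Pi\star\varphi$ and $\Theta=[-\frac14,\frac14]$. We define a transition density $q_{\theta,\Pi}$ in two stages. Given $X_i=x$, draw $U_{i+1}$ from the density
\[
u\longmapsto\sum_\pm\big(\tfrac12\pm(\theta+\beta(x))\big)\,\varphi(u-x/2\mp1).
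\]
Given $U_{i+1}=u$, draw $X_{i+1}$ from the density $x'\mapsto\Pi(x')\varphi(x'-u)/N(u)$. Let $b_\theta(x)$ and $\sigma^2_\theta(x)$ be the mean and variance of $q_{\theta,\Pi}(x,\cdot)$.

Let $f_\varepsilon$ be the equal mixture of the standard Laplace density and the Student density with five degrees of freedom. The latter is a scale mixture of normal densities, so its Fourier transform is positive. Hence
\begin{equation}\label{noise}
\phi_0(t)\ge\frac1{2(1+t^2)},\qquad f_\varepsilon(x-y)\le C(1+|y|)^6f_\varepsilon(x),
\end{equation}
the second bound because $f_\varepsilon(x)\asymp(1+|x|)^{-6}$. The model $\PP_0$ has this noise and $\theta_0=0$.

\emph{Step 3: the assumptions.} With $y=x'-x/2$, the density $q=q_{\theta,\Pi}$ satisfies
\begin{equation}\label{kernelbounds}
q(x,x')\ge C^{-1}e^{-y^2/4},\qquad|\partial_{x'}^lq(x,x')|\le Ce^{-y^2/8}\quad(0\le l\le4).
\end{equation}
So compact sets are small, and $1+x^4$ satisfies a geometric drift condition. By \cite[Theorem 15.0.1]{MT}, there is a unique stationary law. Its fourth moment is bounded in terms of $C$, and the $n$-step law from $x$ is within $C'(1+x^4)\varrho^n$ of it in total variation, for some $\varrho<1$.

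The mean of $X_{i+1}$ given $U_{i+1}=u$ is $u+N'(u)/N(u)$. It is strictly increasing in $u$, since its derivative is the conditional variance. Hence $\partial_\theta b_\theta>0$, and $b_\theta(x)-x/2$ is a periodic $C^4$ function. Likewise $m_{2,\theta}$ is a quadratic polynomial in $x$ with periodic $C^4$ coefficients. Both are affine in $\theta$. This gives \textbf{A0}--\textbf{A2} and \textbf{A5}, and shows that $b_0$ is not periodic. Four integrations by parts, together with \eqref{noise} and \eqref{kernelbounds}, give \textbf{A3} with $\Gamma=(1+|t|)^{-4}$, and \textbf{A4}(i).

For completeness, let $h$ be as in \textbf{A6}. Put $h_1=\varphi\star\big(((h\Pi)\star\varphi)/N\big)$, a real-analytic function. By continuity and full support, for every $x$,
\[
\tfrac12\{h_1(x/2+1)+h_1(x/2-1)\}+\beta(x)\{h_1(x/2+1)-h_1(x/2-1)\}=0 .
\]
Suppose the second brace is not identically zero. Then $\beta$ is analytic on some interval. For large $k$, the tail $\sum_{l\ge k}\tau_lQ_l$ has a period shorter than that interval, so it is analytic everywhere. This is impossible, since its coefficient at frequency $2T_l$ is $T_l^{-5}$. So both braces vanish and $h_1=0$. Gaussian convolution is injective on functions of polynomial growth, so $h=0$.

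\emph{Step 4: the alternative noise.} Fix a real even $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$. Put
\[
A_k(t)=1+\sum_{0<|j|\le3}(\alpha_{k,j}-1)\sum_{l\in\Z}\chi(t/T_k-j-32l).
\]
This function is smooth and $32T_k$-periodic, with $A_k(-t)=\overline{A_k(t)}$. So $A_k(t)=\int e^{-\ii tx}\nu_k(dx)$, where $\nu_k$ is the Dirac mass at $0$ plus real masses of size $O(\tau_k(1+|l|)^{-8})$ at the points $2\pi l/(32T_k)$, $l\in\Z$.

Let $f_{\varepsilon,k}=\nu_k\star f_\varepsilon$. By \eqref{noise}, $|f_{\varepsilon,k}/f_\varepsilon-1|\le C\tau_k$. Its Fourier transform $A_k(-t)\phi_0(t)$ equals $\phi_0$ near $0$. For large $k$, therefore, $f_{\varepsilon,k}$ is a centered probability density with the same variance and fourth moment as $f_\varepsilon$, and $|f_{\varepsilon,k}^*|\ge\phi_0/2$.

Put $\vartheta_k=-\tau_k\lambda_k$, so that $|\vartheta_k|\ge4T_k^{-20}$. Write $\Pi=P_kR$ and $\beta=\tau_kQ_k+\beta_k$. Then
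\[
\Pi_k=\tilde P_kR,\qquad(\vartheta_k+\beta)\Pi_k=\tau_k(Q_k-\lambda_k)\tilde P_kR+\tilde P_k\beta_kR .
\]
All frequencies of $R$ and $\beta_kR$ are within $3\sum_{l<k}T_l<T_k/8$ of $32T_k\Z$. For $|j|\le3$, $A_k$ equals $\alpha_{k,j}$ within $T_k/4$ of $jT_k+32T_k\Z$. Set
\[
R_\pm=(\tfrac12\pm\beta)\Pi,\qquad R_{k,\pm}=\big(\tfrac12\pm(\vartheta_k+\beta)\big)\Pi_k .
\]
By \eqref{circle}, $\nu_k\star(gR_{k,\pm})=gR_\pm$ for every integrable $g$ whose Fourier transform is supported in $[-T_k/8,T_k/8]$.

Let $\delta_k=\exp(-c_1T_k^2)$ for a small constant $c_1>0$. A normal density $\gamma$ with variance $4/5$ and any mean is within $C\delta_k$ of such a $g$ in $L^1$. To see this, center it, multiply its Fourier transform by $\chi(4t/T_k)$, and use $\|h\|_1\le C(\|h^*\|_2+\|(h^*)'\|_2)$. Hence, uniformly in the mean of $\gamma$,
\begin{equation}\label{match}
\big\|f_{\varepsilon,k}\star(\gamma R_{k,\pm})-f_\varepsilon\star(\gamma R_\pm)\big\|_1\le C\delta_k .
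\end{equation}

\emph{Step 5: the alternative chain.} Define $q_{\vartheta_k,\Pi_k}$ as in Step 2, with $\Pi_k$ and $N_k=\Pi_k\star\varphi$ in place of $\Pi$ and $N$. All frequencies of $\Pi_k-\Pi$ have modulus at least $7T_k/8$. Therefore
\begin{equation}\label{moments}
\sup_u\Big|\int(x'-u)^l\varphi(x'-u)(\Pi_k-\Pi)(x')\,dx'\Big|\le C\delta_k\qquad(l=0,1,2).
\end{equation}
It follows that $a_l(x)=\int y^l(q_{\vartheta_k,\Pi}-q_{\vartheta_k,\Pi_k})(x,x')\,dx'$ is $O(\delta_k)$ uniformly in $x$, for $l=1,2$; here again $y=x'-x/2$. Set
\[
\bar q_k(x,x')=q_{\vartheta_k,\Pi_k}(x,x')+\varphi(y)\Big\{a_1(x)\,y+a_2(x)\,\frac{y^2-1}2\Big\}.
\]
The added term has mass zero, and its first two moments in $y$ are $a_1(x)$ and $a_2(x)$. The densities $q_{\vartheta_k,\Pi_k}$ satisfy \eqref{kernelbounds} uniformly in $k$, and so does $\bar q_k$ for large $k$. Thus $\bar q_k$ is a transition density whose mean and variance are exactly $b_{\vartheta_k}$ and $\sigma^2_{\vartheta_k}$.

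Let $\PP^{(k)}$ be the stationary model with transition $\bar q_k$ and noise $f_{\varepsilon,k}$. As in Step 3, it satisfies \textbf{A1}--\textbf{A3} and \textbf{A4}(i) with parameter $\vartheta_k$, uniformly in large $k$.

\emph{Step 6: total variation.} Under $\PP_0$, the density of $(Y_i,U_{i+1})$ at $(y,u')$, given $U_i=u$ and the past, is
\[
\frac1{N(u)}\sum_\pm\int f_\varepsilon(y-x)\,R_\pm(x)\,\varphi(x-u)\,\varphi(u'-x/2\mp1)\,dx .
\]
For the model with transition $q_{\vartheta_k,\Pi_k}$ and noise $f_{\varepsilon,k}$, the same formula holds with $N_k$, $f_{\varepsilon,k}$ and $R_{k,\pm}$. The product of the two normal factors is a probability density in $u'$ times a normal density in $x$ of variance $4/5$. By \eqref{match} and \eqref{moments}, the two kernels differ by at most $C\delta_k$ in total variation, uniformly in $u$.

Now run $\PP^{(k)}$ from time $-n$ to time $n+1$. Replacing $\bar q_k$ by $q_{\vartheta_k,\Pi_k}$ at every step changes the law by at most $Cn\delta_k$. Replacing next the kernel of $(Y_i,U_{i+1})$ by that of $\PP_0$, for all $i>-n$, costs another $Cn\delta_k$. What results is the dynamics of $\PP_0$, started at time $1-n$ from a law with bounded fourth moment. By Step 3, the laws of $(Y_0,\dots,Y_{n+1})$ under $\PP^{(k)}$ and $\PP_0$ are therefore within $C(n\delta_k+\varrho^n)$ in total variation.

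Let $k(n)$ be the least $k$ with $\delta_k\le n^{-2}$, and put $\PP_n=\PP^{(k(n))}$ for large $n$. This sequence is indistinguishable from $\PP_0$. Since $T_{k(n)}\le C\sqrt{\log n}$, we have $|\vartheta_{k(n)}|\ge2\kappa(\log n)^{-10}$ for some $\kappa>0$. No value of $\check\theta_n$ is at distance less than $\kappa(\log n)^{-10}$ from both parameters. So the two error probabilities add up to at least $1-o(1)$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:ex}

Write $b=b_{\theta_0}$ and $\sigma=\sigma_{\theta_0}$.

\emph{Completeness.} The drift is continuous and unbounded, so it is not periodic. The transition density is positive, so the stationary law has full support. For $h$ as in \textbf{A6}, continuity then gives $\E h(b(x)+\sigma(x)\eta_1)=0$ for every $x$.

Under (G), let $B$ be a standard Brownian motion and $u(y,t)=\E h(y+B_t)$. Then $u$ vanishes on the graph of the positive continuous function $\gamma=\sigma^2\circ b^{-1}$. If $t>\gamma(y)$, the path $(y+B_s,t-s)$ meets this graph at some time $s<t$. Optional stopping for the martingale $u(y+B_s,t-s)$, $0\le s\le t$, gives $u(y,t)=0$. For fixed $t>\gamma(0)$, the analytic function $u(\cdot,t)$ thus vanishes near $0$, and hence everywhere. Gaussian convolution is injective, so $h=0$.

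Under (H), we have $h\star f=0$, where $f$ is the density of $-\sigma\eta_1$. By \textbf{A2}, $f$ has four moments, so $f^*$ is $C^4$. For $g\in\cB$, the ratio $g^*/f^*$ is $C^4$ with compact support. So $g=f\star g_1$ with $|g_1(x)|\le C(1+|x|)^{-4}$. As $|h|\le C(1+x^2)$, Fubini's theorem gives $h\star g=(h\star f)\star g_1=0$. This holds for all $g\in\cB$, so $h=0$.

\emph{Smoothness.} Let $q(x,\cdot)$ be the transition density. In case 1, integrate by parts $k$ times. In case 2, move the line of integration to $\im y=\rho\operatorname{sign}t$. This is allowed because elements of $\cB$ are entire and decrease rapidly on horizontal strips, and because
\[
|q(x,y+\ii y')|\le e^{\rho^2/(2\inf\sigma^2)}q(x,y)\qquad(|y'|\le\rho).
\]
In both cases, with the stated $\Gamma$,
\[
\sup_\theta|(b_\theta g)^*|\le C_g\Gamma,\qquad|(m_{r,\theta_0}q(x,\cdot))^*|\le C\big(1+b^2(x)+\sigma^2(x)\big)\Gamma .
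\]
Finally, $\E[b^2(X_0)+\sigma^2(X_0)]=\E X_1^2<\infty$, and the condition on $a$ gives $\|\Gamma/\phi_0\|_{++}<\infty$. This proves \textbf{A3} and \textbf{A4}(i). \qed

\end{document}
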